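\documentclass[preprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Recursive Repairability and a Data-Rate Theorem for Inexact Solvers in Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Kalman filter with an approximate gain feeds each solver error into all later gain equations. The usual safeguard is to make every solve accurate. We determine what stability itself requires. Bounded corrections in a prescribed subspace $\cV$ of the $n\times m$ gains can stabilize every bounded sequence of candidate gains, on every uniformly detectable time-varying model, if and only if $\cV y=\R^n$ for all $y\ne0$. Hence $n+m-1$ fixed directions suffice out of $nm$. If the subspace may change with time, reoptimizing one column per step is enough. This repair never worsens a candidate, and it gives a horizon-free error bound without a tolerance or a fallback solve. We then classify the unrepaired solvers that treat the right-hand sides separately and homogeneously. Unless such a solver is linear and nonexpansive in the energy norm, it makes the filter diverge on some stable plant. Truncated conjugate gradient does so at every depth between $1$ and $m-1$. Each remaining solver has an explicit capacity: it stabilizes all detectable plants whose topological entropy is below that capacity, and this threshold is exact. The capacity is about one nat per Richardson iteration, about $\pi^2/(8m)$ for a Gauss--Seidel sweep, and infinite for a single pivoted relaxation.
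\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Every step of a Kalman filter contains a linear solve whose matrix is the innovation covariance and whose solution is the gain. In practice this solve may be cut short \cite{Bardsley,Lee}, or the gain may come from a learned \cite{Revach} or quantum \cite{Ji} routine. The approximate gain alters the covariance, and the covariance supplies the data for the next solve. A designer needs to know two things about this loop. Which solvers can be left to run in it, and with how many iterations? If a solver cannot be trusted, what is the least that must be corrected?

Ji \emph{et al.} \cite{Ji} formulated the second question as \emph{repairability}. They found exactly when a correction with a prescribed subspace and norm budget can bring one candidate within a tolerance of the exact gain, and they expanded the finite-horizon effect of the remaining defects. In that one-step theory every proper subspace obstructs some defect. Their filter tests each residual and falls back on a Cholesky solve, and their bound for all times assumes a small tolerance and a reference loop that contracts in the Euclidean norm. The number of conjugate gradient (CG) iterations needed is determined by experiment.

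Other guarantees rest on accuracy or on a special form of the update. Rounding analyses \cite{Verhaegen} treat small errors, and stability results for real-time optimization \cite{LiaoMcPherson,Zanelli} require sufficiently many iterations or sufficiently fast sampling. Computation-aware filters \cite{Pfortner} condition exactly on projected measurements. Recent learned filters preserve covariance inequalities by restricting what the network may change \cite{Kim,PolicyKF}. Closest to our positive results is the work of Asghar, Jawaid, and Smith \cite{Asghar}, who schedule a fixed number of sensors per step so that the covariance of a detectable time-invariant model stays bounded. In scheduling, the gain vanishes on the sensors that are not selected. Here those columns of the gain are arbitrary and may amplify the error at every step.

A scalar plant $x_{k+1}=fx_k+w_k$ suggests what to look for. If the solver returns the fraction $1-z$ of the exact gain, a large variance is multiplied by about $f^2z^2$ per step. Stability compares the expansion $\log|f|$ of the plant with the contraction $\log(1/|z|)$ of the solver. In higher dimensions we show that the relevant contraction is that of \emph{volume}. A solver can therefore be poor in all directions but one, provided that this direction carries a large share of the uncertainty.

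We prove three main results. First, we characterize the correction subspaces that repair all bounded candidate sequences, and show that one adaptively chosen column also does so (Theorems~\ref{thm:subspace} and~\ref{thm:column}). Second, we characterize the solvers that never destabilize a stable plant; truncated CG is not among them (Theorem~\ref{thm:passive}). Third, for each such solver we find the exact amount of instability that it can always overcome (Theorem~\ref{thm:rate}). This threshold does not involve condition numbers or noise levels.

The third result is modeled on the data-rate theorems of networked control \cite{Tatikonda,Nair,Braslavsky} and on the notion of control capacity \cite{Ranade}. There the encoder or controller is designed for the plant. A linear solver is fixed beforehand and never sees the dynamics. Our proofs borrow the minimum-energy metric used in quantized control \cite{Elia}, entropy estimates by singular values in an adapted metric \cite{Hafstein}, and diagonal pivoting \cite{Harbrecht}. The nonlinearity of CG is already known to spoil the calibration of probabilistic solvers \cite{Cockayne,Hegde}.

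Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:repair} treats repair, and Sec.~\ref{sec:rate} treats solvers without repair. Section~\ref{sec:results} evaluates standard methods, and Sec.~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendixes.

\section{Inexact Gains in the Covariance Recursion}
\label{sec:setting}

\subsection{Model and executed recursion}

For $k\ge0$ let
\[
x_{k+1}=F_kx_k+w_k,\qquad z_k=H_kx_k+v_k,
\]
with $x_k\in\R^n$ and $z_k\in\R^m$. The noises are centered, have covariances $Q_k$ and $R_k$, and are independent of one another and of $x_0$. A filter that executes gains $K_k\in\R^{n\times m}$ has prediction error
\begin{equation}
\epsilon_{k+1}=\Phi_k\epsilon_k+w_k-F_kK_kv_k,\qquad \Phi_k:=F_k(I-K_kH_k).
\label{eq:error}
\end{equation}
As in Ref.~\cite{Ji}, it propagates the prediction covariance from $P_0\succeq0$ in Joseph form:
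\begin{equation}
\begin{aligned}
P_{k+1}&=F_k\cJ_k(P_k,K_k)F_k^\T+Q_k,\\
\cJ_k(P,K)&:=(I-KH_k)P(I-KH_k)^\T+KR_kK^\T .
\end{aligned}
\label{eq:rec}
\end{equation}
If the gains are deterministic and $P_0$ is the covariance of $\epsilon_0$, then $P_k$ is the covariance of $\epsilon_k$. Put
\[
S_k:=H_kP_kH_k^\T+R_k,\qquad K_k^{\rm loc}:=P_kH_k^\T S_k^{-1},\qquad \rho_k(K):=KS_k-P_kH_k^\T .
\]
Completing the square gives the classical identity
\begin{equation}
\cJ_k(P_k,K)=\cJ_k(P_k,K_k^{\rm loc})+(K-K_k^{\rm loc})S_k(K-K_k^{\rm loc})^\T .
\label{eq:square}
\end{equation}
We write $P_k^\star$ and $K_k^\star$ for the exact Kalman filter with the same $P_0$. The symbols $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ denote the Euclidean, spectral, and Frobenius norms, and $e_i$ is a coordinate vector. Eigenvalues $\lambda_j$ of symmetric matrices and singular values $s_j$ are listed in decreasing order. Logarithms are natural.

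\begin{assumption}[Uniformly detectable model]
\label{ass:model}
The sequences $F_k,H_k,Q_k,R_k$ are bounded, with $Q_k\succeq qI$ and $R_k\succeq rI$ for some $q,r>0$. There is a bounded sequence $G_k$ such that $D_k:=F_k-G_kH_k$ satisfies $\|D_{k+l-1}\cdots D_k\|\le c_0a^l$ for all $k,l\ge0$, with constants $c_0$ and $a<1$.
\end{assumption}

The gains $G_k$ appear only in the analysis. Given the other conditions, their existence is necessary for any gain sequence to keep $P_k$ bounded (Appendix~\ref{app:consequences}). A \emph{constant model} is a time-independent quadruple $(F,H,Q,R)$ with $Q,R\succ0$. It satisfies Assumption~\ref{ass:model} exactly when $(F,H)$ is detectable. We call $F$ \emph{stable} if its spectral radius is less than one.

\subsection{Candidates and corrections}

In Sec.~\ref{sec:repair} the executed gain is $K_k=L_k+\Delta_k$, where $L_k$ is a candidate and $\Delta_k$ is a correction. The only hypothesis on the candidates is
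\begin{equation}
\|L_k\|\le\bar L\qquad(k\ge0),
\label{eq:cand}
\end{equation}
for some $\bar L$, however large. Rescaling enforces this for any source of candidates. They may be random, depend on the measurements, or be chosen by an adversary. The aim of repair is the estimate
\begin{equation}
\|P_k\|\le C\,\bigl(1+\theta^k\|P_0\|\bigr)\qquad(k\ge0),
\label{eq:goal}
\end{equation}
with $C<\infty$ and $\theta\in(0,1)$ independent of $P_0$ and of the candidates.

\subsection{Solvers}

In Secs.~\ref{sec:rate} and~\ref{sec:results} the model is constant and no correction is applied. Fix $m$. A \emph{solver} is any map $\cA$ that assigns a vector $\cA(S,b)\in\R^m$ to each $m\times m$ matrix $S\succ0$ and each $b\in\R^m$, subject to
\begin{equation}
\cA(S,cb)=c\,\cA(S,b)\qquad(c>0).
\label{eq:homog}
\end{equation}
No continuity is assumed. Following Ref.~\cite{Ji}, the solver is applied separately to the $n$ right-hand sides:
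\[
K_k^\T e_j=\cA(S_k,HP_ke_j),\qquad j=1,\dots,n.
\]
Krylov methods and stationary iterations started at zero are solvers in this sense, whether they stop at a fixed depth or at a relative tolerance. The state dimension $n$ is arbitrary.

\section{Recursive Repairability}
\label{sec:repair}

\subsection{Prescribed correction subspaces}

A subspace $\cV\subseteq\R^{n\times m}$ is \emph{transitive} \cite{Davidson} if $\{\Delta y:\Delta\in\cV\}=\R^n$ for every nonzero $y\in\R^m$. Equivalently, no rank-one matrix is Frobenius-orthogonal to $\cV$.

\begin{theorem}[Recursive repairability boundary]
\label{thm:subspace}
For a subspace $\cV\subseteq\R^{n\times m}$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\cV$ is transitive.
\item[(ii)] For every model satisfying Assumption~\ref{ass:model} and every $\bar L$, there are a finite budget $\delta_c$ and a rule that computes $\Delta_k\in\cV$ from $(P_k,H_k,R_k,L_k)$, with $\|\Delta_k\|_F\le\delta_c$, such that Eq.~\eqref{eq:goal} holds for all candidates satisfying Eq.~\eqref{eq:cand}.
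\item[(iii)] For every detectable constant model, some sequence of gains in $\cV$ keeps $P_k$ bounded from $P_0=0$.
\end{enumerate}
The rule in (ii) can be chosen to return $\Delta_k=0$ whenever $\tr P_k$ is below a prescribed level.
\end{theorem}

\begin{proof}
See Appendixes~\ref{app:active} and~\ref{app:repair}.
\end{proof}

Thus a subspace either repairs everything, or fails on some model to repair even the zero candidate with an unlimited budget. The rule acts only when a fixed fraction of a large covariance is visible in the measurements. It then makes $I-K_kH_k$ annihilate one dominant direction. A bounded candidate can rotate and amplify the other large directions, but over a fixed number of steps it cannot create a new one. After $n$ annihilations none remains. On steps when the rule is idle, detectability shrinks a large covariance.

Let $n\#m$ be the least $d$ for which there is a \emph{nonsingular} bilinear map $\R^n\times\R^m\to\R^d$, that is, one that vanishes only when one of its arguments does.

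\begin{corollary}[Minimum correction dimension]
\label{cor:dimension}
The least dimension of a subspace with the properties in Theorem~\ref{thm:subspace} is $n\#m$. The Hankel matrices form such a subspace, of dimension $n+m-1$. For a constant model in which $F$ and $H$ both have rank $n$, no causal rule with values in a subspace of dimension less than $n$ keeps $P_k$ bounded for all candidates once $\bar L>1/(s_n(F)s_n(H))$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:consequences}.
\end{proof}

The numbers $n\#m$ are classical in topology \cite[Chap.~12]{Shapiro}. The Hopf--Stiefel theorem gives $n\#m=n+m-1$ whenever $\binom{n+m-2}{n-1}$ is odd, and $n\#n=n$ holds only for $n=1,2,4,8$. For the dimensions $(n,m)=(27,16)$ and $(27,64)$ studied in Ref.~\cite{Ji}, the Hankel subspace uses $42$ of $432$ and $90$ of $1728$ directions. It needs no training data.

\subsection{Repair by one column}

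If the correction subspace may depend on the step, the repair takes a very simple form. Let $i=i_k$ be any index that maximizes $(S_k)_{ii}$, and execute
\begin{equation}
K_k=L_k-\frac{\rho_k(L_k)\,e_i\,e_i^\T}{(S_k)_{ii}} .
\label{eq:column}
\end{equation}
This changes one column of the candidate and has no parameters. Given the right-hand sides $H_kP_k$, it costs $O(nm)$ operations, the same order as multiplying the gain by one vector.

\begin{theorem}[One-column repair]
\label{thm:column}
Under Assumption~\ref{ass:model} and Eq.~\eqref{eq:cand}, the gains~\eqref{eq:column} satisfy Eq.~\eqref{eq:goal}. Moreover, $\cJ_k(P_k,K_k)\preceq\cJ_k(P_k,L_k)$ at every step.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\begin{corollary}[Horizon-free response]
\label{cor:response}
In the setting of Theorem~\ref{thm:column}, there are $C<\infty$ and $\theta\in(0,1)$, depending only on the model, $\bar L$, and $\|P_0\|$, such that for every $k$ and every realization
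\begin{align}
0\le\tr(P_k-P_k^\star)&\le C\sum_{j<k}\theta^{k-j}\,\|L_j-K_j^{\rm loc}\|_F^2,
\label{eq:response}\\
|\epsilon_k|&\le C\theta^k|\epsilon_0|+C\sum_{j<k}\theta^{k-j}\bigl(|w_j|+|v_j|\bigr).
\label{eq:iss}
\end{align}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:consequences}.
\end{proof}

Equation~\eqref{eq:response} needs neither small defects nor Euclidean contraction. The repaired filter is nearly optimal while the candidates are good, stays bounded during a solver failure of any duration, and then recovers exponentially fast. Equation~\eqref{eq:iss} bounds the true mean-square error even for measurement-dependent candidates, for which $P_k$ need not be the error covariance.

\section{A Data-Rate Theorem for Unrepaired Solvers}
\label{sec:rate}

\subsection{Passive solvers}

Call a solver \emph{passive at $S$} if $\cA(S,b)=M(S)b$ for some matrix $M(S)$ and
\[
Z(S):=I-S^{1/2}M(S)S^{1/2}\quad\text{satisfies}\quad\|Z(S)\|\le1 .
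\]
In the energy norm of $S$, the matrix $Z$ maps the error of the zero vector to the error of the output. A solver is \emph{passive} if it is passive at every $S\succ0$. For any solver that is linear in $b$, the gain is $K=PH^\T M^\T$, and expanding the Joseph map gives
\begin{equation}
\widehat P:=\cJ(P,K)=P-PH^\T S^{-1/2}NS^{-1/2}HP,\qquad N:=I-Z^\T Z .
\label{eq:linear}
\end{equation}
Passivity means $0\preceq N\preceq I$, and it implies $\widehat P\preceq P$.

\begin{theorem}[Solvers that preserve stability]
\label{thm:passive}
A solver keeps $P_k$ bounded for every constant model with stable $F$ and every $P_0$ if and only if it is passive. If it is not passive at $S$, there are such a model, with $n\le2m+1$, and a matrix $P_0\succ0$ for which $S_k=S$ at every step while $\|P_k\|$ grows exponentially.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:passive}.
\end{proof}

In these examples, ignoring the measurements would keep the error bounded, and the innovation covariance gives no sign of the divergence.

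\subsection{Capacity}

The topological entropy of the plant is
\[
h(F):=\sum_{\mu}\log^+|\mu|,\qquad \log^+x:=\log\max\{1,x\},
\]
where $\mu$ runs over the eigenvalues of $F$ with multiplicity.

To define the matching quantity for a passive solver, call $S_j\succ0$ a \emph{boundary sequence of order $d\ge1$} if $S_j^{-1}$ converges to a matrix with a $d$-dimensional kernel. Then $d$ eigenvalues of $S_j$ tend to infinity, and the others have finite positive limits. Let the columns of $U_j\in\R^{m\times d}$ be orthonormal eigenvectors for the $d$ largest eigenvalues, and put
\begin{equation}
\iota_j:=-\tfrac12\log\det\bigl(U_j^\T Z(S_j)^\T Z(S_j)U_j\bigr)\in[0,\infty].
\label{eq:iota}
\end{equation}
This is the logarithmic volume contraction that the solver achieves on the diverging eigenspace. The \emph{capacity} of the solver is
\begin{equation}
\capa(\cA):=\inf\ \liminf_{j\to\infty}\iota_j ,
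\label{eq:capacity}
\end{equation}
where the infimum is over all boundary sequences of all orders $1\le d\le m$. No dynamical model enters this definition.

We say that $\cA$ \emph{stabilizes} a constant model if there are a neighborhood of that model and a constant $C$ such that $\limsup_k\|P_k\|\le C$ for every model in the neighborhood and every $P_0\succeq0$.

\begin{theorem}[Data-rate theorem for solvers]
\label{thm:rate}
Let $\cA$ be passive.
\begin{enumerate}
\item[(i)] $\cA$ stabilizes every detectable constant model with $h(F)<\capa(\cA)$.
\item[(ii)] For every $h>\capa(\cA)$ there is a detectable constant model with $h(F)<h$ that $\cA$ does not stabilize. Every neighborhood of it contains models whose recursions have arbitrarily large fixed points.
\end{enumerate}
Thus $\capa(\cA)$ is the infimum of $h(F)$ over the detectable models that $\cA$ does not stabilize.
\end{theorem}

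\begin{proof}
See Appendixes~\ref{app:direct} and~\ref{app:converse}.
\end{proof}

Part (i) holds although the unstable modes may be hidden from the measurements on many steps, and although the solver cannot tell them from the stable modes. The theorem also measures the value of a fixed initial guess, such as a gain learned offline.

\begin{corollary}[Initial guess]
\label{cor:guess}
Let $\cA$ be passive and let the constant model be detectable. Fix $\bar K\in\R^{n\times m}$ and apply the solver to its residual, so that $K_k=\bar K-\rho_k(\bar K)M(S_k)^\T$. This filter stabilizes the model whenever $h\bigl(F(I-\bar KH)\bigr)<\capa(\cA)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

\section{Results for Standard Solvers}
\label{sec:results}

All methods in this section start at $x=0$, and $m\ge2$. A Richardson iteration is the update $x\leftarrow x+(b-Sx)/\tr S$. A relaxation of coordinate $i$ is the update $x_i\leftarrow x_i+(b-Sx)_i/S_{ii}$. A Gauss--Seidel sweep relaxes the coordinates $1,\dots,m$ in that order.

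\begin{proposition}[Exact capacities]
\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] CG with $t$ iterations, $1\le t<m$, is not passive at any $S$ that has more than $t$ distinct eigenvalues. CG stopped at a relative residual tolerance $\tau\in(0,1)$ is not passive either.
\item[(b)] The capacity of $t\ge1$ Richardson iterations is $t\,m\log\frac{m}{m-1}$.
\item[(c)] The capacity of one Gauss--Seidel sweep is $-m\log\cos\frac{\pi}{2m}$.
\item[(d)] One relaxation of a coordinate with largest $S_{ii}$ has infinite capacity.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

In (a), the matrix $S$ can be arbitrarily close to the identity. By Theorem~\ref{thm:passive}, a CG filter can therefore diverge on a stable plant while every gain system is almost perfectly conditioned and is solved with an arbitrarily small relative error. The absolute residual test of Ref.~\cite{Ji} would eventually reject those gains. Rescaling them and applying Eq.~\eqref{eq:column} also restores stability, without a factorization.

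For large $m$, the capacities in (b) and (c) are close to $t$ and $\pi^2/(8m)$. A full sweep in a fixed order thus guarantees less than one Richardson iteration, whereas one well-chosen relaxation stabilizes every detectable model.

\begin{corollary}[Exact iteration count]
\label{cor:count}
Let $h\ge0$. Then $t$ Richardson iterations per step stabilize every detectable constant model with $h(F)\le h$ if and only if
\[
t>\frac{h}{m\log\frac{m}{m-1}} .
\]
If this inequality fails, $P_k$ diverges for $F=e^{h/m}I_m$, $H=Q=R=I_m$, and $P_0=0$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

No fixed relative accuracy of the individual solves guarantees stability on all plants, and high accuracy is not necessary for it. Without repair, the deciding properties are linearity in the right-hand side, nonexpansiveness, and volume contraction measured against the entropy of the plant. With repair, it is enough to remove one dominant direction at a time, and transitivity says exactly which fixed subspaces can do so on every model.

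These results concern stability and do not promise a small covariance when the candidates stay bad. For $F=fI_n$, $H=Q=R=I_n$, and $L_k=0$, any $n-1$ consecutive rank-one gains have a common null vector. Hence $\|P_k\|\ge f^{2(n-1)}$ for $k\ge n$, and the constant in Theorem~\ref{thm:column} must in general be exponential in the dimension. The Joseph recursion is assumed to be evaluated exactly, and its cost is not reduced. The threshold in Theorem~\ref{thm:rate} is exact over the class of models, so a particular plant above it may still be stabilized. Solvers that have memory or couple the right-hand sides lie outside the classification, although Theorem~\ref{thm:column} repairs their rescaled outputs. Their capacities, and the best covariance attainable with several corrected columns, remain open.

\appendix

\section{Proofs for Recursive Repairability}

\subsection{Active steps and annihilation}
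\label{app:active}

Let Assumption~\ref{ass:model} hold and fix $\bar L$. The matrices
\[
W_k:=\sum_{l\ge0}(D_{k+l-1}\cdots D_k)^\T(D_{k+l-1}\cdots D_k)
\]
satisfy $I\preceq W_k\preceq\bar wI$ for some $\bar w>1$, and
\[
D_k^\T W_{k+1}D_k=W_k-I\preceq(1-1/\bar w)W_k .
\]
Put $V_k:=\tr(W_kP_k)$, so that $\tr P_k\le V_k\le\bar w\tr P_k$. Let $\bar g:=\sup_k(\|G_k\|+\bar L\|F_k\|)$, and choose $\eta>0$ so small that
\[
\alpha:=\Bigl(\sqrt{1-1/\bar w}+\bar g\sqrt{\bar w\eta}\Bigr)^2<1 .
\]
Fix any $p\ge2m\sup_k\|R_k\|/\eta$. Call step $k$ \emph{active} if
\[
\tr P_k>p\qquad\text{and}\qquad\tr(H_kP_kH_k^\T)>\eta\tr P_k .
\]

Consider an active step and omit the index $k$. If $i$ maximizes $S_{ii}$, then
\[
(HPH^\T)_{ii}\ge\frac{\tr S}{m}-\|R\|\ge\frac{\eta}{2m}\tr P .
\]
Define the \emph{pivot vector} $\xi:=PH^\T e_i/\sqrt{(HPH^\T)_{ii}}$. It has the form $\xi=P^{1/2}\omega$ with $|\omega|=1$, so $|\xi|^2\le\tr P$. Also $e_i^\T H\xi=\sqrt{(HPH^\T)_{ii}}$. Therefore
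\begin{equation}
|H\xi|\ge e_i^\T H\xi\ge\sqrt{\frac{\eta}{2m}}\,|\xi|,\qquad |\xi|^2\ge\kappa\|P\|>0,
\label{eq:pivot}
\end{equation}
where $\kappa:=\eta/\bigl(2m(1+\sup_k\|H_k\|^2)\bigr)$.

\begin{lemma}
\label{lem:annihilate}
Suppose that matrices $P_k\succeq0$ satisfy
\[
P_{k+1}\preceq F_k\cJ_k(P_k,K_k')F_k^\T+Q_k .
\]
Suppose also that $\|K_k'\|\le\bar L$ at inactive steps, and that $\|K'_k\|\le L'$ and $K_k'H_k\xi_k=\xi_k$ at active steps. Then Eq.~\eqref{eq:goal} holds with constants that depend only on the model, $\bar L$, $L'$, and $p$.
\end{lemma}

\begin{proof}
Write $\Phi:=F_k(I-K_k'H_k)$. Both $\|\Phi\|$ and the noise term $F_kK'_kR_kK_k'^\T F_k^\T+Q_k$ are uniformly bounded. We claim that for a constant $c\ge1$, with the convention $\lambda_{n+1}:=0$,
\begin{align}
V_{k+1}&\le cV_k+c,\qquad \lambda_j(P_{k+1})\le c\lambda_j(P_k)+c&&\text{at all steps},\label{eq:all}\\
V_{k+1}&\le\alpha V_k+c&&\text{at inactive steps},\label{eq:inactive}\\
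\lambda_j(P_{k+1})&\le c\lambda_{j+1}(P_k)+c&&\text{at active steps},\label{eq:active}
\end{align}
for $1\le j\le n$. Equation~\eqref{eq:all} follows from $\lambda_j(\Phi P\Phi^\T)\le\|\Phi\|^2\lambda_j(P)$.

At an inactive step with $\tr P_k\le p$, the value $V_{k+1}$ is bounded by a constant. At any other inactive step, $\|H_kP_k^{1/2}\|_F^2\le\eta V_k$. Since $\Phi=D_k+(G_k-F_kK_k')H_k$, the triangle inequality gives
\[
\|W_{k+1}^{1/2}\Phi P_k^{1/2}\|_F\le\sqrt{(1-1/\bar w)V_k}+\bar g\sqrt{\bar w\eta V_k}=\sqrt{\alpha V_k}.
\]
This proves Eq.~\eqref{eq:inactive}.

At an active step, $\Phi P^{1/2}\omega=\Phi\xi=0$. Let $\mu:=\lambda_{j+1}(P)$. If $\mu\ge\kappa\|P\|/2$, then $\lambda_j(\Phi P\Phi^\T)\le2\|\Phi\|^2\mu/\kappa$. Otherwise, let $E$ be the span of the last $n-j$ vectors of an ordered orthonormal eigenbasis of $P$, and let $\omega'$ be the component of $\omega$ orthogonal to $E$. Then
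\[
\kappa\|P\|\le\omega^\T P\omega\le\|P\|\,|\omega'|^2+\mu ,
\]
so $|\omega'|^2\ge\kappa/2$. The space $E+\R\omega$ therefore has dimension $n-j+1$. Any vector $y=y_E+t\omega$ in it, with $y_E\in E$, satisfies $|t|\le\sqrt{2/\kappa}\,|y|$. Hence
\[
|\Phi P^{1/2}y|=|\Phi P^{1/2}y_E|\le\|\Phi\|\sqrt\mu\,\bigl(1+\sqrt{2/\kappa}\bigr)|y| .
\]
By the Courant--Fischer theorem, $\lambda_j(\Phi P\Phi^\T)=s_j(\Phi P^{1/2})^2$ is again at most a constant multiple of $\mu$. This proves Eq.~\eqref{eq:active}.

Choose $T\ge n$ with $c^n\alpha^{T-n}\le1/2$, and consider the steps $k,\dots,k+T-1$. If fewer than $n$ of them are active, Eqs.~\eqref{eq:all} and~\eqref{eq:inactive} give $V_{k+T}\le V_k/2+Tc^T$. If at least $n$ are active, start from $\lambda_1(P_{k+T})$ and apply Eqs.~\eqref{eq:all} and~\eqref{eq:active} backward in time. The eigenvalue index rises by one at each active step and reaches $n+1$, so $\lambda_1(P_{k+T})\le Tc^T$. In both cases
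\[
V_{k+T}\le\tfrac12V_k+n\bar wTc^T .
\]
Iterating this inequality, and using Eq.~\eqref{eq:all} between multiples of $T$, yields Eq.~\eqref{eq:goal} with $\theta=2^{-1/T}$.
\end{proof}

\subsection{The two repair theorems}
\label{app:repair}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
(i)$\Rightarrow$(ii). Let $\Pi_\cV$ be the Frobenius-orthogonal projector onto $\cV$. By transitivity and compactness,
\[
\gamma:=\min_{|u|=|y|=1}\|\Pi_\cV(uy^\T)\|_F>0 .
\]
The map $\cV\to\R^n$, $\Delta\mapsto\Delta y$, has adjoint $u\mapsto\Pi_\cV(uy^\T)$. For $y\ne0$ it therefore has a right inverse of norm at most $1/(\gamma|y|)$.

At inactive steps put $\Delta_k=0$. At active steps let $\Delta_k\in\cV$ be the solution of least Frobenius norm of
\[
\Delta_kH_k\xi_k=\xi_k-L_kH_k\xi_k .
\]
By Eq.~\eqref{eq:pivot},
\[
\|\Delta_k\|_F\le\delta_c:=\bigl(\sqrt{2m/\eta}+\bar L\bigr)/\gamma .
\]
Lemma~\ref{lem:annihilate} applies with $K_k'=K_k$ and $L'=\bar L+\delta_c$. The level $p$ may be taken as large as desired, which proves the last assertion of the theorem.

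(ii)$\Rightarrow$(iii). Take $L_k=0$.

(iii)$\Rightarrow$(i). If $\cV$ is not transitive, there are unit vectors $u,y$ with $u^\T Ky=0$ for all $K\in\cV$. Take $F=2uu^\T$, $H=yu^\T$, $Q=I$, and $R=I$. This model is detectable because $F-2uy^\T H=0$. For $K\in\cV$ we have $u^\T F(I-KH)=2u^\T$. Hence $u^\T P_{k+1}u\ge4u^\T P_ku+1$ for every sequence of gains in $\cV$, and (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:column}]
Omit $k$ and put $y:=\rho(L)e_i$. For every $u\in\R^n$,
\[
\cJ(P,L+ue_i^\T)=\cJ(P,L)-\frac{yy^\T}{S_{ii}}+S_{ii}\Bigl(u+\frac{y}{S_{ii}}\Bigr)\Bigl(u+\frac{y}{S_{ii}}\Bigr)^\T .
\]
The gain~\eqref{eq:column} corresponds to $u=-y/S_{ii}$. Hence $\cJ(P,K)\preceq\cJ(P,K')$ for every $K'$ of the form $L+ue_i^\T$, including $K'=L$.

At inactive steps take $K'=L$. At active steps take $u=(\xi-LH\xi)/(e_i^\T H\xi)$. Then $K'H\xi=\xi$, and Eq.~\eqref{eq:pivot} gives $|u|\le(1+\bar L\|H\|)\sqrt{2m/\eta}$. Lemma~\ref{lem:annihilate} now gives Eq.~\eqref{eq:goal}.
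\end{proof}

\subsection{Consequences}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
Matrices $B_1,\dots,B_d$ span a transitive subspace exactly when the bilinear map $(u,y)\mapsto(u^\T B_ly)_{l\le d}$ is nonsingular. This gives the minimum $n\#m$. For the standard basis of the Hankel matrices, that map multiplies the polynomials with coefficient vectors $u$ and $y$, so it is nonsingular.

Now let $\dim\cV<n$, and let $F$ and $H$ have rank $n$. Choose $\zeta_1\ne0$ with $\zeta_1\zeta_1^\T\preceq Q$, and put $\zeta_{k+1}=\Phi_k\zeta_k$. Then $\zeta_k\zeta_k^\T\preceq P_k$ for all $k\ge1$. At step $k$ choose a unit vector $u$ orthogonal to $\cV H\zeta_k$, and offer the candidate $L_k=\pm\bar L\,u(H\zeta_k)^\T/|H\zeta_k|$. For one of the two signs, $|u^\T(I-K_kH)\zeta_k|\ge\bar L|H\zeta_k|$ whatever correction in $\cV$ is applied. Thus $|\zeta_{k+1}|\ge\bar Ls_n(F)s_n(H)|\zeta_k|$, and $P_k$ is unbounded.
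\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:response}]
Suppose that a solution of Eq.~\eqref{eq:rec} satisfies $P_k\preceq\bar pI$ for all $k$, with $\bar p>q$. Then $\|F_kK_k\|^2\le\bar p/r$, and
\[
\Phi_kP_k\Phi_k^\T\preceq P_{k+1}-qI\preceq(1-q/\bar p)P_{k+1}.
\]
Since $P_j\succeq qI$ for $j\ge1$, it follows that
\begin{equation}
\|\Phi_{k-1}\cdots\Phi_j\|^2\le(\bar p/q)(1-q/\bar p)^{k-j},\qquad1\le j\le k .
\label{eq:products}
\end{equation}
The factor $\Phi_0$ is bounded as well. In particular, $G_k=F_kK_k$ meets the detectability condition of Assumption~\ref{ass:model}, so that condition is necessary for bounded covariance.

Theorem~\ref{thm:column} provides a $\bar p$ that is independent of the candidates. Equations~\eqref{eq:error} and~\eqref{eq:products} then give Eq.~\eqref{eq:iss}.

By Eq.~\eqref{eq:square} and induction, $P_k^\star\preceq P_k$. So Eq.~\eqref{eq:products} also holds for $\Phi_k^\star:=F_k(I-K_k^\star H_k)$. With $A_k:=L_k-K_k^{\rm loc}$, Theorem~\ref{thm:column} and Eq.~\eqref{eq:square} give
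\[
\cJ_k(P_k,K_k)\preceq\cJ_k(P_k,L_k)\preceq\cJ_k(P_k,K_k^\star)+A_kS_kA_k^\T .
\]
Hence
\[
P_{k+1}-P_{k+1}^\star\preceq\Phi_k^\star(P_k-P_k^\star)\Phi_k^{\star\T}+F_kA_kS_kA_k^\T F_k^\T .
\]
The matrices $S_k$ are bounded, and unrolling this inequality proves Eq.~\eqref{eq:response}.
\end{proof}

\section{Proofs for Unrepaired Solvers}

\subsection{Necessity of passivity}
\label{app:passive}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
A passive solver gives $P_{k+1}\preceq FP_kF^\T+Q$, so $P_k$ is bounded when $F$ is stable. Suppose now that $\cA$ is not passive at $S$. In both cases below, the covariance of an observed block stays fixed while its cross-covariance with an unobserved block grows.

\emph{Case 1: $\cA(S,\cdot)$ is linear and $\|Z\|>1$.} Choose $b$ with $b^\T S^{-1/2}NS^{-1/2}b=-\nu<0$, scaled so that $R:=S-bb^\T\succ0$. Take $n=2$, $H=[\,b,\ 0\,]$, and
\[
F=\diag\bigl((1+\nu)^{-2/3},(1+\nu)^{-1/6}\bigr),\qquad Q=\diag\bigl(1-(1+\nu)^{-1/3},\,1\bigr).
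\]
If $(P_k)_{11}=1$, then $S_k=S$, and Eq.~\eqref{eq:linear} multiplies the entries $(1,1)$ and $(1,2)$ by $1+\nu$. Thus $(P_{k+1})_{11}=1$ and $(P_{k+1})_{12}=(1+\nu)^{1/6}(P_k)_{12}$. Any $P_0\succ0$ with $(P_0)_{11}=1$ and $(P_0)_{12}\ne0$ gives exponential growth.

\emph{Case 2: $a(\cdot):=\cA(S,\cdot)$ is not linear.} There are finitely many vectors $b_l$ and scalars $t_l$ with
\[
\sum_lt_lb_l=0,\qquad y:=\sum_lt_la(b_l)\ne0 .
\]
Since $\sum_lt_l(Sa(b_l)-b_l)^\T y=y^\T Sy>0$, some $b=b_l$ has $(Sa(b)-b)^\T y\ne0$. This $b$ is nonzero because Eq.~\eqref{eq:homog} forces $a(0)=0$. Let $B$ be an invertible $m\times m$ matrix having $b$ as a column, and let $X$ be obtained by applying $a$ to each column of $B$. Then $\rho_0:=X^\T S-B^\T$ satisfies $\rho_0y\ne0$.

Split the state into blocks of sizes $m$ and $m+1$. Take $H=[\,B,\ 0\,]$ and $R=S-\varepsilon BB^\T$, which is positive definite for small $\varepsilon>0$. Consider covariances
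\[
P=\begin{pmatrix}\varepsilon I&\Gamma\\ \Gamma^\T&*\end{pmatrix}.
\]
Their innovation covariance is $S$, and $HP=[\,\varepsilon B,\ B\Gamma\,]$. By Eq.~\eqref{eq:homog}, the first $m$ rows of the gain are $\varepsilon X^\T$. The upper left block $\widehat P_{11}$ of
\[
\cJ(P,K)=P-KHP-PH^\T K^\T+KSK^\T
\]
is therefore the same for all such $P$. In the upper right block, each column $c$ of $\Gamma$ is replaced by
\[
\psi(c):=c+\varepsilon\bigl(\rho_0\,a(Bc)-X^\T Bc\bigr).
\]
The map $\psi$ is positively homogeneous. It is not linear, since $\sum_lt_l\psi(B^{-1}b_l)=\varepsilon\rho_0y\ne0$.

Fix $\varepsilon$ so small that $\Psi:=[\psi(e_1),\dots,\psi(e_m)]=I+O(\varepsilon)$ is invertible. By nonlinearity there is a vector $g$ with $u:=\Psi^{-1}\psi(g)-g\ne0$. Put $\Gamma_0:=[\,I,\ g\,]$. Applying $\psi$ to its columns gives $\Psi[\,I,\ g+u\,]$.

Extend $u_1=u$ to a basis $u_1,\dots,u_m$ of $\R^m$. Let $\Sigma$ be the cyclic shift $u_1\mapsto u_2\mapsto\dots\mapsto u_m\mapsto u_1$, and let $f$ satisfy $f^\T u_m=1$ and $f^\T u_l=0$ for $l<m$. Then $\Sigma-uf^\T$ is nilpotent. The $(m+1)\times m$ matrix
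\[
E:=\begin{pmatrix}\Sigma-(g+u)f^\T\\ f^\T\end{pmatrix}
\]
satisfies $[\,I,\ g+u\,]E=\Sigma$ and $\Gamma_0E=\Sigma-uf^\T$. Define $F=\diag(F_1,F_2)$ and $Q$ by
\[
F_1=\tau\Sigma^{-1}\Psi^{-1},\qquad F_2^\T=\frac2\tau E\Gamma_0,\qquad Q=\diag\bigl(\varepsilon I-F_1\widehat P_{11}F_1^\T,\ I\bigr).
\]
The matrix $F_2$ is nilpotent because $\Gamma_0E$ is. For small $\tau>0$, the matrix $F_1$ is stable and $Q\succ0$.

One step of Eq.~\eqref{eq:rec} preserves the block $\varepsilon I$. For $s>0$ it sends $\Gamma=s\Gamma_0$ to
\[
sF_1\Psi[\,I,\ g+u\,]F_2^\T=2s\Gamma_0 .
\]
Start from $\Gamma=\Gamma_0$, with a lower right block large enough that $P_0\succ0$. Then $S_k=S$ and $\|P_k\|\ge2^k$ for all $k$.
\end{proof}

\subsection{Stability below capacity}
\label{app:direct}

The first lemma gives coordinates in which $F$ contracts on $\ker H$ and expands no volume by much more than $e^{h(F)}$.

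\begin{lemma}
\label{lem:metric}
Let $(F,H)$ be detectable and let $h>h(F)$. After a change of state coordinates, there is $\alpha\in(0,1)$ such that
\begin{equation}
F^\T F\prec\alpha I+2H^\T H,\qquad\sum_i\log^+s_i(F)<h .
\label{eq:metric}
\end{equation}
\end{lemma}

\begin{proof}
Choose coordinates with $F=\diag(F_u,F_s)$ and $H=[H_u,H_s]$, where $F_s$ is stable and all $n_u$ eigenvalues of $F_u$ have modulus at least one. Either block may be absent. By detectability, $(F_u,H_u)$ is observable. Let $a<1$ exceed the spectral radius of $F_s$, put $c=1+2\|H_s\|^2$, and define the positive definite matrices
\[
W_u=\sum_{l\ge1}a^{2l}(H_uF_u^{-l})^\T H_uF_u^{-l},\qquad W_s=c\sum_{l\ge0}a^{-2l}(F_s^l)^\T F_s^l .
\]
They satisfy
\[
F_u^\T W_uF_u=a^2(W_u+H_u^\T H_u),\qquad F_s^\T W_sF_s=a^2(W_s-cI).
\]
Because $|H_ux_u|^2\le2|Hx|^2+c|x_s|^2$, the matrix $W=\diag(W_u,W_s)$ satisfies $F^\T WF\preceq a^2(W+2H^\T H)$. In the coordinates $W^{1/2}x$, this gives the first inequality for any $\alpha\in(a^2,1)$.

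In these coordinates the singular values of the stable block are at most $a$. Those of the other block are at least $a$, and their product is $|\det F_u|=e^{h(F)}$. Hence $\sum_i\log^+s_i(F)\le h(F)+n_u\log(1/a)$, which is less than $h$ for $a$ close to one.
\end{proof}

We measure the covariance volume above a scale $\sigma>0$ by
\[
\varphi_\sigma(P):=\log\det(I+P/\sigma).
\]

\begin{lemma}
\label{lem:information}
Let $\cA$ be passive, let $h'<\capa(\cA)$ be finite, and let $\beta,r,\sigma>0$. There is a number $g(\sigma)$ with the following property. If $P,R\succeq0$, $\|H\|^2\le\beta$, $\|R\|\le\beta$, and $S=HPH^\T+R$ satisfies $S\succeq rI$ and $\|S\|\ge g(\sigma)$, then
\[
\varphi_\sigma(\widehat P)\le\varphi_\sigma(P)-2h' .
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:linear} and the identity $\det(I-AB)=\det(I-BA)$,
\[
e^{\varphi_\sigma(\widehat P)-\varphi_\sigma(P)}=\det(I-N^{1/2}GN^{1/2}),\qquad G:=S^{-1/2}HP(\sigma I+P)^{-1}PH^\T S^{-1/2}\succeq0 .
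\]
From $P-\sigma I\preceq P(\sigma I+P)^{-1}P\preceq P$ we obtain
\begin{equation}
0\preceq I-G\preceq\beta(1+\sigma)S^{-1}.
\label{eq:G}
\end{equation}

Suppose that the conclusion fails along a sequence of data with $\|S_j\|\to\infty$. The matrices $S_j^{-1}$ are bounded. Passing to a subsequence, we may assume that $S_j$ is a boundary sequence and that $U_j,N_j,G_j$ converge to limits $U,N,G$. Since $S_j^{-1}U_j\to0$, Eq.~\eqref{eq:G} gives $GU=U$. Therefore $UU^\T\preceq G\preceq I$, and
\begin{align*}
e^{-2h'}&\le\det(I-N^{1/2}GN^{1/2})\le\det(I-N^{1/2}UU^\T N^{1/2})\\
&=\det(I-U^\T NU)=\lim_je^{-2\iota_j}\le e^{-2\capa(\cA)} .
\end{align*}
This contradicts $h'<\capa(\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Choose $h(F)<h<h'<\capa(\cA)$. Equation~\eqref{eq:linear} keeps its form under a change of state coordinates, which leaves $S$ unchanged. We may therefore assume Eq.~\eqref{eq:metric}. Its two inequalities persist in a neighborhood of the model. Shrinking that neighborhood, we also have $\|H\|^2,\|Q\|,\|R\|\le\beta$ and $S_k\succeq rI$, for some $\beta\ge2$ and $r>0$. The argument uses only these facts and $Q,R\succeq0$.

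Let $P'=F\widehat PF^\T+Q$ be the successor of $P$. We use repeatedly that $\log\det(X+Y)\le\log\det X+\tr Y$ for $X\succeq I$ and $Y\succeq0$. In particular,
\begin{equation}
\varphi_\sigma(P')\le\varphi_\sigma(F\widehat PF^\T)+n\beta/\sigma .
\label{eq:noise}
\end{equation}

\emph{Expansion by the plant.} Let $E$ be obtained from $F^\T F$ by raising its eigenvalues below one to one. Then $E\succeq F^\T F$, $E\succeq I$, and $\det E\le e^{2h}$. Consequently,
\begin{align}
\varphi_\sigma(F\widehat PF^\T)&\le\log\det(I+\widehat P^{1/2}E\widehat P^{1/2}/\sigma)\nonumber\\
&=\log\det E+\log\det(E^{-1}+\widehat P/\sigma)\le2h+\varphi_\sigma(\widehat P).
\label{eq:expand}
\end{align}

\emph{Contraction of hidden uncertainty.} Suppose that $\|P\|\ge\sigma$. From $\widehat P\preceq P$ and the first inequality in Eq.~\eqref{eq:metric},
\begin{align}
\varphi_\sigma(F\widehat PF^\T)&\le\varphi_\sigma(\alpha P)+\beta\tr(HPH^\T)/\sigma\nonumber\\
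&\le\varphi_\sigma(P)-\log\frac{2}{1+\alpha}+\frac{\beta m\|S\|}{\sigma}.
\label{eq:hidden}
\end{align}
The second line uses $(1+x)/(1+\alpha x)\ge2/(1+\alpha)$ for $x=\|P\|/\sigma\ge1$.

\emph{Summation over scales.} Put
\[
\gamma:=\min\Bigl\{2(h'-h),\ \tfrac12\log\frac2{1+\alpha}\Bigr\},\qquad\eta:=\frac{\gamma}{\beta m},
\]
and define
\[
\sigma_1:=2n\beta/\gamma,\qquad\sigma_{l+1}:=\max\{\sigma_l,\ g(\sigma_l)/\eta\}.
\]
By Eqs.~\eqref{eq:noise} and~\eqref{eq:expand}, each $\varphi_{\sigma_l}$ increases by at most $2h+\gamma/2$ in one step. It decreases by at least $\gamma/2$ in each of two situations:
\begin{itemize}
\item $\|S\|\ge g(\sigma_l)$, by Lemma~\ref{lem:information} and Eqs.~\eqref{eq:noise} and~\eqref{eq:expand};
\item $\|S\|\le\eta\sigma_l$ and $\|P\|\ge\sigma_l$, by Eqs.~\eqref{eq:noise} and~\eqref{eq:hidden}.
\end{itemize}
If $\|P\|\ge\sigma_l$ and neither situation occurs, then $\eta\sigma_l<\|S\|<\eta\sigma_{l+1}$. This can happen for at most one index $l$.

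Choose an integer $\ell$ with $(\ell-1)\gamma/2\ge2h+\gamma/2+1$, and let $\varphi:=\sum_{l\le\ell}\varphi_{\sigma_l}$. If $\|P\|\ge\sigma_\ell$, then $\varphi(P')\le\varphi(P)-1$. If $\|P\|<\sigma_\ell$, then $\varphi(P')\le\varphi_*:=\varphi(\sigma_\ell I)+\ell(2h+\gamma/2)$. By induction,
\[
\log(1+\|P_k\|/\sigma_1)\le\varphi(P_k)\le\max\{\varphi_*,\ \varphi(P_0)-k\}.
\]
The function $\varphi$ and the number $\varphi_*$ are the same throughout the neighborhood, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guess}]
Adjoin the measurement noise to the state. Put $\bar P_k=\diag(P_k,R)$ and
\[
\bar F=\begin{pmatrix}F(I-\bar KH)&-F\bar K\\0&0\end{pmatrix},\qquad\bar H=[\,H,\ I\,],\qquad\bar Q=\diag(Q,R),\qquad\bar R=0 .
\]
Then $\bar H\bar P_k\bar H^\T=S_k\succeq R$, and direct multiplication gives
\[
[\,I-\bar KH,\ -\bar K\,]\,\bigl(I-\bar P_k\bar H^\T M(S_k)^\T\bar H\bigr)=[\,I-K_kH,\ -K_k\,].
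\]
Hence $\bar P_k$ follows the recursion of the solver $\cA$ for the augmented model.

We have $h(\bar F)=h(F(I-\bar KH))$. An eigenvector of $\bar F$ with a nonzero eigenvalue has the form $(x,0)$. If it lies in $\ker\bar H$, then $Hx=0$ and $x$ is an eigenvector of $F$ with the same eigenvalue. So $(\bar F,\bar H)$ is detectable. The augmented model depends continuously on the original one, and the preceding proof allows $\bar R=0$ because $S_k$ is bounded below.
\end{proof}

\subsection{Failure above capacity}
\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Choose a boundary sequence, of some order $d$, with $\iota_j\to\iota<h$. Write $S_jU_j=U_jD_j^2$, where $D_j$ is diagonal with positive nonincreasing entries, all tending to infinity. Passing to a subsequence, we may assume that the eigenbases of $S_j$ converge and that
\[
Y_j:=U_j^\T Z(S_j)^\T Z(S_j)U_j\to Y .
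\]
Then $0\prec Y\preceq I$ and $\det Y=e^{-2\iota}$.

For large $j$ we construct a constant model with $n=d$ and a fixed point $P^{(j)}$. Put
\[
P^{(j)}=D_j^2-I,\qquad H^{(j)}=U_j,\qquad R^{(j)}=S_j-U_jP^{(j)}U_j^\T,\qquad Q^{(j)}=I .
\]
The innovation covariance at $P^{(j)}$ is $S_j$. The matrix $R^{(j)}$ is obtained from $S_j$ by replacing the $d$ diverging eigenvalues by one, so it has a positive definite limit. With $\Theta_j:=I-D_j^{-2}\to I$, Eq.~\eqref{eq:linear} gives
\[
\widehat P^{(j)}=D_j\bigl[\Theta_j-\Theta_j(I-Y_j)\Theta_j\bigr]D_j .
\]
The bracket tends to $Y$. Write it as $\Lambda_j\Lambda_j^\T$, with $\Lambda_j$ lower triangular with positive diagonal. Then $\Lambda_j$ tends to the Cholesky factor $\Lambda$ of $Y$. Define
\[
F^{(j)}:=D_j(I-2D_j^{-2})^{1/2}\Lambda_j^{-1}D_j^{-1}.
\]
Then $F^{(j)}\widehat P^{(j)}F^{(j)\T}+I=D_j^2-I=P^{(j)}$. So $P^{(j)}$ is a fixed point, and $\|P^{(j)}\|\to\infty$.

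The matrices $F^{(j)}$ are lower triangular. They are bounded because $(D_j)_{ii}/(D_j)_{ll}\le1$ for $i\ge l$. Along a further subsequence they converge to a lower triangular $F$ with diagonal entries $1/\Lambda_{ii}$. Since $\Lambda_{ii}^2\le Y_{ii}\le1$,
\[
h(F)=-\sum_i\log\Lambda_{ii}=\iota<h .
\]
The limit of $H^{(j)}$ has orthonormal columns, so the limiting model is detectable. Each of its neighborhoods contains all but finitely many of the constructed models, and $\cA$ does not stabilize it.
\end{proof}

\section{Capacities of Standard Solvers}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) CG is exact after one iteration when $b$ is an eigenvector of $S$. If it were linear in $b$, it would thus be exact for every $b$. Its residual after $t$ iterations is $\pi(S)b$ for a polynomial $\pi$ of degree at most $t$ with $\pi(0)=1$. This residual cannot vanish when $b$ has nonzero components in more than $t$ eigenspaces. Under a relative tolerance $\tau$, CG stops after exactly one iteration for every $b\ne0$ if $S$ is close enough to $I$. The case $t=1$ then applies to any such $S$ that is not a multiple of $I$.

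(b) Here $Z=(I-S/\tr S)^t$, so the solver is passive. Along a boundary sequence of order $d$, put $x_i=\lambda_i(S_j)/\tr S_j$ for $i\le d$ and $x_i=0$ for $i>d$. Then $\sum_ix_i\to1$, and Jensen's inequality gives
\[
\iota_j=-t\sum_{i=1}^m\log(1-x_i)\ge-tm\log\Bigl(1-\frac1m\sum_ix_i\Bigr)\longrightarrow tm\log\frac m{m-1}.
\]
The sequence $S_j=jI$ attains this value.

For (c) and (d), put $u_i:=S^{1/2}e_i/\sqrt{S_{ii}}$. These are unit vectors, and relaxing coordinate $i$ multiplies $S^{1/2}(S^{-1}b-x)$ by the orthogonal projector $\Pi_i:=I-u_iu_i^\T$. Both solvers are therefore passive. Along a boundary sequence, let $i$ maximize $(S_j)_{ii}$. With $\lambda_{m+1}:=0$,
\[
|(I-U_jU_j^\T)u_i|^2\le\lambda_{d+1}(S_j)/(S_j)_{ii}\to0 .
\]
The matrix in Eq.~\eqref{eq:iota} has eigenvalues in $[0,1]$, so its determinant is at most its smallest eigenvalue. Hence
\begin{equation}
e^{-\iota_j}\le|Z(S_j)u_i|+o(1),
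\label{eq:test}
\end{equation}
with equality up to $o(1)$ when $d=1$.

(d) Here $Z=\Pi_i$ and $Zu_i=0$, so $\iota_j\to\infty$ along every boundary sequence.

(c) Here $Z=\Pi_m\cdots\Pi_1$. Put $\phi=\pi/(2m)$, $y_0=u_i$, and $y_l=\Pi_ly_{l-1}$. If $y_i=0$, then $Zu_i=0$. Otherwise, for $l\le i$ let $\phi_l\in[0,\pi/2)$ be the angle between $y_{l-1}$ and $y_l$, so that $|y_l|=|y_{l-1}|\cos\phi_l$, and put $\phi_l=0$ for $l>i$. Since $y_i$ is orthogonal to $y_0$, these angles sum to at least $\pi/2$. The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$, so
\[
|Zu_i|\le|y_i|=\prod_{l=1}^m\cos\phi_l\le\cos^m\phi .
\]
By Eq.~\eqref{eq:test}, the capacity is at least $-m\log\cos\phi$.

For the reverse inequality, consider the unit vectors $\tilde u_l=\sin(l\phi)e_1-\cos(l\phi)e_2$, $1\le l\le m$. Project $\tilde u_m=e_1$ successively onto $\tilde u_1^\perp,\dots,\tilde u_m^\perp$. Each projection turns the vector by $\phi$, so the final length is $\cos^m\phi$. Perturb the $\tilde u_l$ to linearly independent unit vectors, changing this length arbitrarily little, and let $\Gamma\succ0$ be their Gram matrix. Put $S_j=E_j\Gamma E_j$ with $E_j=\diag(1,\dots,1,j)$. This is a boundary sequence of order one, and its largest diagonal entry is the last. Its vectors $u_l$ have Gram matrix $\Gamma$ for every $j$, so $|Z(S_j)u_m|$ equals the perturbed length. The equality case of Eq.~\eqref{eq:test} completes the proof.
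\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Sufficiency follows from Theorem~\ref{thm:rate}(i) and Proposition~\ref{prop:examples}(b). The stated model is detectable and has entropy $h$. Its covariances are $P_k=p_kI$, and $Z=zI$ with $z=(1-1/m)^t$. By Eq.~\eqref{eq:linear},
\[
p_{k+1}=e^{2h/m}\Bigl(p_k-(1-z^2)\frac{p_k^2}{1+p_k}\Bigr)+1\ge e^{2h/m}z^2p_k+1 .
\]
If the inequality of the corollary fails, then $e^{h/m}z\ge1$ and $p_k\ge k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bardsley} J. M. Bardsley, A. Parker, A. Solonen, and M. Howard, Krylov space approximate Kalman filtering, Numer. Linear Algebra Appl. \textbf{20}, 171 (2013).

\bibitem{Lee} S. Lee, Z. Liu, J. Valyou, and L. Zikatanov, A conjugate gradient formulation of the EnKF algorithm, arXiv:2606.19224 (2026).

\bibitem{Revach} G. Revach \emph{et al.}, KalmanNet: Neural network aided Kalman filtering for partially known dynamics, IEEE Trans. Signal Process. \textbf{70}, 1532 (2022).

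\bibitem{Ji} Y. Ji, D. Willsch, O. \c{S}ensebat, \emph{et al.}, Repairability of inexact solvers in recursive state estimation with machine learning, arXiv:2609.28425 (2026).

\bibitem{Verhaegen} M. Verhaegen and P. Van Dooren, Numerical aspects of different Kalman filter implementations, IEEE Trans. Autom. Control \textbf{31}, 907 (1986).

\bibitem{LiaoMcPherson} D. Liao-McPherson, M. Nicotra, and I. Kolmanovsky, Time distributed optimization for model predictive control: Stability, robustness, and constraint satisfaction, arXiv:1903.02605 (2019).

\bibitem{Zanelli} A. Zanelli, Q. Tran Dinh, and M. Diehl, A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control, arXiv:2004.08578 (2020).

\bibitem{Pfortner} M. Pf\"ortner, J. Wenger, J. Cockayne, and P. Hennig, Computation-aware Kalman filtering and smoothing, in \emph{Proc. AISTATS} (2025), arXiv:2405.08971.

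\bibitem{Kim} M. Kim, L. Cao, S.-J. Chung, and A. M. Stuart, Schur-Neural KF: Learned Schur-consistent corrections to the extended Kalman filter, arXiv:2609.32640 (2026).

\bibitem{PolicyKF} PolicyKF: Learning to control a Kalman filter, arXiv:2612.20605 (2026).

\bibitem{Asghar} A. B. Asghar, S. T. Jawaid, and S. L. Smith, A complete greedy algorithm for infinite-horizon sensor scheduling, Automatica \textbf{81}, 335 (2017).

\bibitem{Tatikonda} S. Tatikonda and S. Mitter, Control under communication constraints, IEEE Trans. Autom. Control \textbf{49}, 1056 (2004).

\bibitem{Nair} G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. \textbf{43}, 413 (2004).

\bibitem{Braslavsky} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, IEEE Trans. Autom. Control \textbf{52}, 1391 (2007).

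\bibitem{Ranade} G. Ranade and A. Sahai, Control capacity, arXiv:1701.04187 (2017).

\bibitem{Elia} N. Elia and S. K. Mitter, Stabilization of linear systems with limited information, IEEE Trans. Autom. Control \textbf{46}, 1384 (2001).

\bibitem{Hafstein} S. Hafstein and C. Kawan, Numerical approximation of the data-rate limit for state estimation under communication constraints, arXiv:1804.04432 (2018).

\bibitem{Harbrecht} H. Harbrecht, M. Peters, and R. Schneider, On the low-rank approximation by the pivoted Cholesky decomposition, Appl. Numer. Math. \textbf{62}, 428 (2012).

\bibitem{Cockayne} J. Cockayne, C. J. Oates, I. C. F. Ipsen, and M. Girolami, A Bayesian conjugate gradient method (with discussion), Bayesian Anal. \textbf{14}, 937 (2019).

\bibitem{Hegde} D. Hegde, M. Adil, and J. Cockayne, Calibrated computation-aware Gaussian processes, in \emph{Proc. AISTATS} (2025).

\bibitem{Davidson} K. R. Davidson, L. W. Marcoux, and H. Radjavi, Transitive spaces of operators, Integral Equations Operator Theory \textbf{61}, 187 (2008).

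\bibitem{Shapiro} D. B. Shapiro, \emph{Compositions of Quadratic Forms} (de Gruyter, Berlin, 2000).

\end{thebibliography}

\end{document}
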